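# How the Prototype Branch Ends in Modern Hopfield Networks with Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small inverse temperature $\beta$, a modern Hopfield network has a single attractor, a prototype near the average of the stored patterns. Its loss of stability has been estimated from the top eigenvalue of the centered Gram matrix, which is exact if the uniform state remains a fixed point. We ask what ends the prototype branch when it does not, and where the network goes next. We answer both questions for $K$ independent Gaussian patterns in $N\to\infty$ dimensions, with covariance of unit trace and norm $O(1/N)$. We treat the standard network with zero population mean for $N/\log N\lesssim K\lesssim N$. For $K=N^{\gamma+o(1)}$ with $\gamma>1/2$, we treat the Euclidean network and the standard network with a nondegenerate mean. With high probability the branch ends in a fold along one extreme pattern, asymptotically orthogonal to the first principal component, and the orbit leaving the fold retrieves that pattern. We find the threshold with its leading constant. For isotropic zero-mean patterns and $K=\alpha N$, it is $K\log\log K/\sqrt{8\alpha\log K}$ in the standard network and $(2-\sqrt2)\sqrt{N\log N}$ in the Euclidean one. Both are a vanishing fraction of the Marchenko–Pastur estimate.

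---

Modern Hopfield networks (MHNs) move a state toward a softmax-weighted average of stored patterns. At small $\beta$ they have one averaging fixed point, which we call the prototype. At large $\beta$, well-separated patterns have an attractor each [1]. A network that is slowly annealed from $\beta=0$ follows the prototype for as long as it is stable, so the end of this branch decides the outcome of annealing.

Schimmenti and Ciarchi [2] developed a bifurcation theory for MHNs in the convex-dual variables. When the uniform weight vector is a fixed point, as for empirically centered patterns without bias, it becomes unstable along the first principal component at a value $\beta_c$ given by the Gram spectrum. Similar criteria govern deterministic annealing [3] and speciation in diffusion models [4]. Reference [2] also proposes $\beta_c$ as an estimate when the uniform state drifts with $\beta$, and for independent Gaussian patterns it obtains $\beta_c\approx K/(1+\sqrt{K/N})^2$. It does not compute the effect of the drift.

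Several related phenomena are known. Temperature-driven transitions and generic bifurcations of MHNs are studied in [5,6]. Derrida's random energy model [7] describes the softmax at a query independent of the competing patterns. It gives the retrieval thresholds at exponential load [8] and the freezing of a single attention step [9]. In many-component mixtures with a prescribed nonuniform composition, the spinodal instability can localize on abundant components [10]. The prototype, however, depends on every pattern and determines its own composition. To our knowledge, its endpoint has not been located.

In this work we locate that endpoint for three Gaussian ensembles and follow the dynamics that starts there. The drift singles out one pattern, whose weight becomes self-amplifying when it reaches $1/\beta$. In these ensembles this happens before the spectral instability, and the network falls directly into that memory. The proofs combine restricted isometry [11] with a leave-out, or cavity, argument of the kind used in [12]. They are given in full in the Supplementary Information.

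## I. The prototype branch in the convex-dual formulation

Let $\Xi$ be the $K\times N$ matrix with rows $\xi_\mu$, let $G=\Xi\Xi^\top$, and let $a\in\mathbb R^K$ be a bias. As in [2], the dynamics is the gradient flow

$$
\dot x=\Xi^\top w-x,\qquad w=\operatorname{softmax}\big(\beta(\Xi x+a)\big). \tag{1}
$$

We use the rescaled variables $t=\beta w$ and $v=\beta x$. At a fixed point, $v=\Xi^\top t$ and

$$
\log t_\mu=\lambda+\beta a_\mu+(Gt)_\mu,\qquad \sum_\mu t_\mu=\beta, \tag{2}
$$

where $\lambda$ enforces normalization. These are the stationarity conditions of the dual functional $\frac12w^\top Gw+a^\top w+\beta^{-1}H(w)$, with $H$ the Shannon entropy.

*Stability of fixed points.* The Hessian of the energy at a fixed point is

$$
\mathcal H=I-\beta\operatorname{Cov}_w(\xi)=I-\sum_\mu t_\mu\xi_\mu\xi_\mu^\top+\frac{vv^\top}{\beta}. \tag{3}
$$

A fixed point is *stable* if $\mathcal H\succ0$. It is a *retrieval state* of $\mu$ if $w_\mu\ge0.9$. It is a *diffuse state* if $\mathcal H\succeq0$ and it is not a retrieval state. Every local minimum of the energy is therefore a retrieval state or a diffuse state.

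The *prototype branch* is the maximal continuous curve of stable fixed points $x(\beta)$, $0\le\beta<\beta_*$, starting at the pattern average. The spectral estimate of $\beta_*$ is

$$
\beta_c=K/\lambda_{\max}(PGP),\qquad P=I-\mathbf 1\mathbf 1^\top/K. \tag{4}
$$

The competing mechanism can be seen informally from Eq. (2). For nearly orthonormal patterns it reads

$$
\log t_\mu-t_\mu\approx\ell_\mu, \tag{5}
$$

where $\ell_\mu$ is the logit that pattern $\mu$ receives from the bias and from the other patterns. The left side never exceeds $-1$. The branch should therefore end when the largest $\ell_\mu$ reaches $-1$, which is a condition on an extreme value.

## II. Random patterns

Fix $\Lambda\ge1$. Let the $\xi_\mu$ be independent with law $\mathcal N(0,\Sigma)$, where

$$
\Sigma\succ0,\qquad \operatorname{tr}\Sigma=1,\qquad \|\Sigma\|\le\Lambda/N .
$$

This allows covariance spikes of any fixed strength relative to the average eigenvalue. We consider three cases.

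1. **Standard network, zero population mean.** Here $a=0$ and $N/(\Lambda\log N)\le K\le\Lambda N$.
2. **Euclidean network.** Here $a_\mu=(1-|\xi_\mu|^2)/2$. The additive constant has no effect.
3. **Standard network, nonzero mean.** The stored patterns are $m+\xi_\mu$, where $m$ is deterministic and $1/(\Lambda N)\le m^\top\Sigma m\le\Lambda/N$. Translating $x$ by $m$ gives Eq. (1) with $a_\mu=\langle m,\xi_\mu\rangle$.

In Cases 2 and 3 we assume $K=N^{\gamma+o(1)}$ for a fixed $\gamma>1/2$. We write $\sigma^2=\operatorname{Var}a_\mu$, which equals $\frac12\operatorname{tr}\Sigma^2$ and $m^\top\Sigma m$, respectively.

In Case 1, let $b_0\in(0,1)$ be the unique solution of

$$
b_0-1-\log b_0=b_0L,\qquad L=\sqrt{2K\log K\,\operatorname{tr}\Sigma^2}. \tag{6}
$$

Define

$$
\beta_0=\begin{cases}Kb_0&\text{in Case 1},\\[2pt](\sqrt{2\gamma}-1)\sqrt{\log N}/\sigma&\text{in Cases 2 and 3}.\end{cases} \tag{7}
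$$

All three theorems below hold under these assumptions, with probability tending to one as $N\to\infty$.

**Theorem 1 (threshold).** *The prototype branch ends at $\beta_*=(1+o(1))\beta_0$. Moreover, there is $c>0$, depending only on $\Lambda$ and $\gamma$, such that for each fixed $\epsilon\in(0,c)$:*

*(i) For $\beta\le(1-\epsilon)\beta_0$, the prototype is the only diffuse state.*

*(ii) In Case 1 there is no diffuse state for $(1+\epsilon)\beta_0\le\beta\le(1+c)\beta_0$. In Cases 2 and 3 there is none for any $\beta\ge(1+\epsilon)\beta_0$. In these ranges the energy has exactly $K$ local minima, one retrieval state per pattern.*

The spectral value $\beta_c$ is of order $\min(K,N)$. Hence $\beta_*/\beta_c\to0$ in Cases 2 and 3, and also in Case 1 when $K\gg N/\log N$. At the lower end of Case 1, where $K\asymp N/\log N$, we have $\beta_c\sim K$, and the ratio is asymptotic to $b_0$. Equation (6) thus describes the crossover, with $b_0\to1$ as $L\to0$ and $b_0\sim(\log L)/L$ as $L\to\infty$.

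For $\Sigma=I/N$ and $K=\alpha N$ the results are as follows.

| Network and patterns | Spectral estimate $\beta_c$ | Endpoint $\beta_*$, to leading order |
|---|---|---|
| Standard, zero mean | $\dfrac{K}{(1+\sqrt\alpha)^2}$ | $\dfrac{K\log\log K}{\sqrt{8\alpha\log K}}$ |
| Euclidean | $\dfrac{K}{(1+\sqrt\alpha)^2}$ | $(2-\sqrt2)\sqrt{N\log N}$ |
| Standard, common overlap $\varrho\in(0,1)$ | $\dfrac{K}{(1-\varrho)(1+\sqrt\alpha)^2}$ | $(\sqrt2-1)\sqrt{\dfrac{N\log N}{\varrho(1-\varrho)}}$ |

The last row stores $\sqrt\varrho\,\hat m+\sqrt{1-\varrho}\,\xi_\mu$ with $|\hat m|=1$, and follows from Case 3 by rescaling.

The separation in the first row is very slow. At $\alpha=1$, Eq. (6) gives $b_0\approx0.21$ for $K=10^3$ and $b_0\approx0.17$ for $K=10^6$, against the spectral value $0.25$. These are evaluations of the asymptotic formula, not simulations. They suggest why the numerical agreement reported in [2] is compatible with Theorem 1. In the other two rows the separation is a power of $N$.

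## III. The bifurcation and the selected memory

**Theorem 2 (type of bifurcation).** *At $\beta_*$ the prototype branch ends in a nondegenerate fold. There is one index $\mu_*$ such that the kernel of $\mathcal H$ is spanned by a vector $\xi_{\mu_*}+o(1)$, and*

$$
\beta_*w_{\mu_*}=1+o(1).
$$

*This vector has overlap $o(1)$ with the first principal component of the patterns. The entropy at the fold is $\log K-o(1)$ in Case 1. In Cases 2 and 3 it is $\big(\sqrt{2/\gamma}-\frac1{2\gamma}+o(1)\big)\log K$.*

The pattern that destroys the prototype thus carries a vanishing fraction of the weight. In the Euclidean network with $K\asymp N$, the normalized entropy at the fold is still $\sqrt2-\frac12\approx0.91$, so the collapse precedes the freezing of the softmax.

**Theorem 3 (selected memory).** *At $\beta=\beta_*$, the unique orbit leaving the fold converges to the retrieval state of $\mu_*$. This state persists and is stable for all larger $\beta$. The selected pattern has the following property.*

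- *In Case 1, its off-diagonal row sum $\sum_{\nu\ne\mu_*}G_{\mu_*\nu}$ is $1-o(1)$ times the largest such sum.*
- *In Case 2, it is the pattern of smallest norm.*
- *In Case 3, it is the pattern with the largest overlap with $m$.*

By quasi-static annealing we mean following the stable branch and then the orbit leaving its endpoint. Theorem 3 shows that this protocol makes exactly one jump. The selected pattern is unusually similar to the data mean, a property also associated with hubs in high-dimensional nearest-neighbor graphs [13].

## IV. Discussion and Outlook

The local stability criterion of [2] is exact when it is evaluated at the true fixed point. Our results show that evaluating it at uniform weights can give the wrong scale and the wrong direction. This happens even in Case 1, where the weights are within $o(1)$ of uniform in relative entropy. At fixed $K/N$, subtracting the empirical mean, a vector of length about $K^{-1/2}$, makes Eq. (4) exact and raises the threshold by an unbounded factor.

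The results also bear on reading a hierarchy from the Gram spectrum. In our ensembles a covariance spike of any fixed strength produces no intermediate stage of quasi-static annealing, even if it is well separated from the bulk.

Some questions remain open. In Case 1 we have not excluded other diffuse states above $(1+c)\beta_0$, although the annealed network has already reached a memory by then. We have not treated non-Gaussian patterns, spikes that grow with $N$, or finite annealing rates. Growing spikes are the natural setting in which to find where a hierarchical transition overtakes the single-pattern fold.

## References

[1] H. Ramsauer et al., *Hopfield networks is all you need*, arXiv:2008.02217.

[2] V. M. Schimmenti and M. Ciarchi, *A bifurcation theory for the equilibria of modern Hopfield networks*, arXiv:2609.07757.

[3] K. Rose, E. Gurewitz and G. C. Fox, Phys. Rev. Lett. **65**, 945 (1990).

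[4] G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard, Nat. Commun. **15**, 9957 (2024).

[5] F. Koulischer et al., *Exploring the temperature-dependent phase transition in modern Hopfield networks*, arXiv:2311.18434.

[6] J. Hess and Q. Morris, *Associative memory and generative diffusion in the zero-noise limit*, arXiv:2506.05178.

[7] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[8] C. Lucibello and M. Mézard, Phys. Rev. Lett. **132**, 077301 (2024).

[9] F. Alemanno, *Attention over noisy examples: generalization and memorization in the exponential Hopfield network*, arXiv:2610.22191.

[10] F. C. Thewes, M. Krüger and P. Sollich, Phys. Rev. Lett. **131**, 058401 (2023).

[11] E. Candès and T. Tao, IEEE Trans. Inf. Theory **51**, 4203 (2005).

[12] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013).

[13] M. Radovanović, A. Nanopoulos and M. Ivanović, J. Mach. Learn. Res. **11**, 2487 (2010).

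[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] L. Saulis and V. Statulevičius, *Limit Theorems for Large Deviations* (Kluwer, 1991), Lemma 2.3.

[16] A. Argyriou, R. Foygel and N. Srebro, *Sparse prediction with the k-support norm*, NIPS (2012).

[17] V. Guillemin and A. Pollack, *Differential Topology* (Prentice-Hall, 1974).

[18] Y. A. Kuznetsov, *Elements of Applied Bifurcation Theory* (Springer, 2004).

---

# Supplementary Information

## I. Notation and Gaussian estimates

Write $f(t)=\log t-t$ and $\theta_0=1-(2\gamma)^{-1/2}$. The function $f$ is concave, with maximum $f(1)=-1$.

In Case 1, $L$ is bounded below. Hence $1-b_0$ and $b_0L$ are bounded below in terms of $\Lambda$ alone. Also $b_0\ge1/\log N$ for large $N$, and $b_0\to0$ along any sequence on which $K/N$ is bounded below. It follows that

$$
\frac KN\,b_0\log\frac e{b_0}\to0,\qquad \frac{\sqrt{K/N}}{\log(e/b_0)}\to0. \tag{S1}
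$$

Fix a small $c>0$ and define $\tau\in(0,1)$ by $f(\tau)=-1-c/2$. We require $(1+2c)b_0<\tau$ in Case 1 and $(1+c)\theta_0<1$ otherwise. Lemma 5 imposes one more smallness condition. Set

$$
k=\lceil(1+c)\beta_0\rceil,\qquad n=N^{1/1000},\qquad \zeta=N^{-1/20},\qquad \eta=N^{-1/5}.
$$

Then $\sqrt N\ll\beta_0\le k=o(N)$.

Constants $C$ may depend on $\Lambda,\gamma,c$. All statements hold on an event of probability tending to one. Error terms are uniform in the indices, in $\beta$ and in the fixed point. Vector errors are measured in the Euclidean norm $|\cdot|$.

We use three standard groups of estimates.

**(G1) Near-orthogonality.** For each unit vector $u$, we have $\Xi^\top u\sim\mathcal N(0,\Sigma)$. Bernstein's inequality and a net argument [14] give $\|\Xi\|\le C(1+\sqrt{K/N})$. For $j\le K$ with $j\log(eK/j)=O(N)$, they also give

$$
\max_{|A|\le j}\|G_{AA}-I\|\le C\sqrt{j\log(eK/j)/N}.
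$$

In particular, using (S1) in Case 1,

$$
\rho:=\max_{\mu,\nu}|(G-I)_{\mu\nu}|\le C\sqrt{\log N/N},\qquad \delta:=2\max_{|A|\le8k}\|G_{AA}-I\|=o(1).
$$

In Case 1 we have $\|G-I\|\le C\sqrt{K/N}$. In all cases $\max_\mu|a_\mu|=o(1)$. The bound on $\|\Xi\|$ and the relation $\operatorname{tr}PGP\sim K$ give $\beta_c\asymp\min(K,N)$.

**(G2) Independent test objects.** Consider at most $e^{Cn\log N}$ objects, each assigned an index $\mu$ and independent of $\xi_\mu$. An object is a vector $q$, a curve $q(T)$ or a matrix $Q$. Simultaneously for all of them,

$$
|\langle\xi_\mu,q\rangle|\le\frac{n|q|}{\sqrt N},\qquad
\int|\langle\xi_\mu,q(T)\rangle|\,dT\le\frac n{\sqrt N}\int|q(T)|\,dT,\qquad
|\xi_\mu^\top Q\xi_\mu-\operatorname{tr}\Sigma Q|\le\frac{n\|Q\|}{\sqrt N}.
$$

Indeed, each bound fails with probability at most $2e^{-n^2/C}$, by Gaussian concentration or the Hanson–Wright inequality [14]. For polynomially many vectors, $n$ can be replaced by $C\sqrt{\log N}$.

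**(G3) Extreme values.** Define the scores

$$
z_\mu=\frac1L\sum_{\nu\ne\mu}G_{\mu\nu}\quad\text{(Case 1)},\qquad z_\mu=\frac{a_\mu}{\sigma\sqrt{2\log K}}\quad\text{(Cases 2, 3)}.
$$

Then, uniformly for $y$ in compact subsets of $[0,1)$,

$$
\max_\mu z_\mu=1+o(1),\qquad \#\{\mu:z_\mu\ge y\}=K^{1-y^2+o(1)}. \tag{S2}
$$

In Cases 2 and 3, the two largest scores differ by at least $1/\log^2N$.

These are the usual facts about independent Gaussian variables, and they apply directly in Case 3.

In Case 2, the cumulant of $a_\mu/\sigma$ of order $j\ge3$ is bounded in modulus by $j!/\Delta^{j-2}$, with $\Delta=\sqrt N/C$. For a standardized variable, this bound implies that the tail is $1+o(1)$ times the Gaussian tail at levels $o(\Delta^{1/3})$ [15]. This covers all the levels used here.

In Case 1, put $g=\sum_\mu\xi_\mu$. Then $|g|^2\sim K$ and $g^\top\Sigma g\sim K\operatorname{tr}\Sigma^2$. Given $g$, the variables $\langle\xi_\mu,g\rangle$ have the joint law of

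$$
|g|^2/K+(g^\top\Sigma g)^{1/2}(\mathsf n_\mu-\bar{\mathsf n}),
$$

where the $\mathsf n_\mu$ are independent standard Gaussians with average $\bar{\mathsf n}$. Subtracting $|\xi_\mu|^2=1+o(1)$ gives (S2).

In Cases 2 and 3 we write $\theta=\beta\sigma/\sqrt{2\log K}$, so that $e^{\beta a_\mu}=K^{2\theta z_\mu}$. The value $\beta_0$ corresponds to $\theta_0+o(1)$, and $\beta_0=K^{(1-\theta_0)^2+o(1)}$. For $\theta$ in compact subsets of $(0,1)$, Eq. (S2) gives

$$
\sum_\mu K^{2\theta z_\mu}=K^{1+\theta^2+o(1)}, \tag{S3}
$$

and all but a vanishing fraction of this sum comes from scores $\theta+o(1)$.

## II. Diffuse states and retrieval states

Call $p\in[0,2]^K$ *light* if $\sum_\nu p_\nu\le8k$. For $u$ vanishing wherever $p$ does, put $\|u\|_p^2=\sum_\nu u_\nu^2/p_\nu$. Write $M(p)=\sum_\nu p_\nu\xi_\nu\xi_\nu^\top$.

**Lemma 1.** *Let $p$ and $p'$ be light. Then*

$$
|u^\top(G-I)u'|\le\delta\|u\|_p\|u'\|_{p'}, \tag{S4}
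$$

$$
|\Xi^\top u|^2\le(|p|_\infty+\delta)\|u\|_p^2,\qquad \|M(p)\|\le|p|_\infty+\delta,\qquad \sum_{\nu\ne\mu}p_\nu G_{\mu\nu}^2\le\delta^2. \tag{S5}
$$

*If $|p|_\infty$ is bounded away from $1$ from below and $d_\nu=p_\nu((Gd)_\nu+r_\nu)$ for all $\nu$, then*

$$
|\Xi^\top d|+k^{-1/2}|d|_1\le C\Big(\sum_\nu p_\nu r_\nu^2\Big)^{1/2}. \tag{S6}
$$

*Proof.* We use the sparse decomposition behind the $k$-support norm [16]. The vector $p/2$ is the mean of the indicator of a random set $A$ with $|A|\le4k$. Hence $u$ is the mean of the vector with entries $2u_\nu1_{\nu\in A}/p_\nu$, whose mean squared length is $2\|u\|_p^2$. Decompose $u'$ independently and apply (G1). This gives (S4).

The first bound in (S5) follows by taking $u'=u$, and the second is its adjoint form. For the third, take $u_\nu=p_\nu G_{\mu\nu}1_{\nu\ne\mu}$, with $u'=p'$ equal to the $\mu$-th basis vector.

Finally,

$$
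\|d\|_p^2=d^\top Gd+d^\top r\le(|p|_\infty+\delta)\|d\|_p^2+\|d\|_p\Big(\sum_\nu p_\nu r_\nu^2\Big)^{1/2}.
$$

Together with (S5) and $|d|_1\le\sqrt{8k}\,\|d\|_p$, this proves (S6). ∎

Part (b) of the next lemma is a version of the retrieval argument of [1].

**Lemma 2.** *(a) Every diffuse state satisfies $|t|_\infty\le1+o(1)$ and $|w|_\infty=o(1)$. The prototype branch and its limit points consist of diffuse states.*

*(b) Suppose $\log^2N\le2\Gamma\le\beta$ and $\beta Ke^{-\Gamma}\le1/N$. Consider the region where the logit of $\mu$ exceeds all others by at least $\Gamma$. It contains exactly one fixed point, which is stable and attracts the region. For $\beta\ge\log^2N$, each pattern has exactly one retrieval state, and it is stable.*

*Proof.* (a) If $\beta\le\frac13\log K$, the logits at a fixed point differ by at most $2\beta$. Then $w_\mu\le K^{-1/3}$, and both bounds follow.

Otherwise, test $\mathcal H\succeq0$ on $\xi_\mu$. Bounding the variance below by the variance between $\{\mu\}$ and its complement gives

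$$
\beta w_\mu(1-w_\mu)(1-2\rho)^2\le1+\rho.
$$

Since $w_\mu<0.9$, this gives $w_\mu\le11/\beta=o(1)$, and then $t_\mu\le1+o(1)$. By continuity, the prototype branch cannot cross from $|w|_\infty=o(1)$ to $|w|_\infty\ge0.9$.

(b) The region is nonempty and convex, and in it $1-w_\mu\le1/(\beta N)$. The logit differences $D_\nu$ obey $\dot D_\nu=(1+o(1))\beta-D_\nu$, so the region is forward invariant. The Hessian there is at least $I/2$, so the flow is a contraction.

For the last claim take $\Gamma=\beta/2$. Every retrieval state has $D_\nu\ge(0.8-o(1))\beta$ and so lies in this region. ∎

**Lemma 3.** *In Cases 2 and 3, let $j_0=\lceil\log^3N\rceil$. At every diffuse state, fewer than $j_0$ indices violate*

$$
|(Gt)_\nu|\le h:=4+\frac{C\beta}{\sqrt N\log N}. \tag{S7}
$$

*For fixed $\epsilon\in(0,c)$, there is no diffuse state with $\beta\ge(1+\epsilon)\beta_0$.*

*Proof.* Let $|E|=j_0$ and $q=\sum_{\nu\in E}\pm\xi_\nu$, so that $|q|^2\le2j_0$. For $A$ disjoint from $E$, the sum $\sum_{\mu\in A}\langle\xi_\mu,q\rangle$ is conditionally Gaussian with variance at most $Cj_0|A|/N$. A union bound over $E$, the signs and $A$ gives

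$$
\sum_{\mu\in A}\langle\xi_\mu,q\rangle\le C(|A|+j_0)\sqrt{j_0\log N/N}.
$$

Now average over sets $A$ that contain each $\mu\notin E$ with probability $t_\mu/2$, and optimize the signs:

$$
\frac1{j_0}\sum_{\nu\in E}\Big|\sum_{\mu\notin E}G_{\nu\mu}t_\mu\Big|\le\frac{C(\beta+j_0)}{\sqrt N\log N}.
$$

The terms with $\mu\in E$ contribute at most $3$ to $|(Gt)_\nu|$. Thus every set of size $j_0$ contains an index obeying (S7).

Let $\beta\ge(1+\epsilon)\beta_0$. Among the $j_0$ largest biases, choose an index $\mu$ obeying (S7). Put $a'=a_\mu-2h/\beta$, which equals $(1+o(1))\sigma\sqrt{2\log K}$. Every $\nu$ obeying (S7) satisfies

$$
t_\nu\le2\min\{1,e^{\beta(a_\nu-a')}\}\le2K^{2\theta_1(z_\nu-1+o(1))},\qquad \theta_1=(1+\epsilon/2)\theta_0.
$$

The second inequality holds because the minimum is nonincreasing in $\beta$ for fixed $a'$. Summing with (S3) gives

$$
\beta\le2j_0+K^{(1-\theta_1)^2+o(1)}=o(\beta_0),
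$$

a contradiction. ∎

## III. Reduction to single-pattern equations

For $\beta\le1/2$ the energy is strongly convex, so the prototype is the only fixed point. Throughout this section, $t$ is any diffuse state with $1/2\le\beta\le(1+c)\beta_0$. By Lemma 2 it is light, and Eq. (2) gives $|\lambda|\le CN$.

### A. Cavity systems

Consider the deterministic mesh of points $(\beta',\lambda')\in(N^{-3}\mathbb Z)^2\cap[-N^2,N^2]^2$. For each mesh point and each set $A$ with $|A|\le n+1$, let $t^A$ maximize

$$
\tfrac12p^\top Gp+\sum_\nu p_\nu(\lambda'+\beta'a_\nu+1-\log p_\nu)
$$

subject to

$$
0\le p_\nu\le\tau,\qquad p|_A=0,\qquad \sum_\nu p_\nu\le2k.
$$

By (S5) the objective is strictly concave. Put $v^A=\Xi^\top t^A$. For $\nu\notin A$,

$$
t^A_\nu=\min\big\{\tau,\ \exp(\lambda'-\kappa+\beta'a_\nu+\langle\xi_\nu,v^A\rangle)\big\}, \tag{S8}
$$

where $\kappa\ge0$ is the multiplier of the mass constraint.

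The vector $t^A$ depends only on the patterns outside $A$. We apply (G2) simultaneously to all mesh points and all such sets. We may then choose the mesh point and the set as functions of $t$.

Call a mesh point *near* $t$ if $|\beta'-\beta|\le N^{-3}$ and $|\lambda'-\lambda|\le\zeta$.

**Lemma 4.** *At near mesh points the following hold.*

*(a) The multiplier $\kappa$ vanishes.*

*(b) If $|A|\le n$ and $\mu\notin A$, then $v^A=v^{A\cup\{\mu\}}+t^A_\mu\xi_\mu+O(\delta)$ and $|t^A-t^{A\cup\{\mu\}}|_1\le C\sqrt k$.*

*(c) If $\mu\in A$, then $\langle\xi_\mu,v^A\rangle=\langle\xi_\mu,v^{\{\mu\}}\rangle+O(n^2/\sqrt N)$.*

*(d) Changing $\lambda'$ between near mesh points changes $v^A$ by $O(\zeta\sqrt k)$, and changes $t^A$ by $O(\zeta k)$ in $\ell^1$.*

*Proof.* (a) Let $d=(t^A-t)_+$. Where $d_\nu>0$, concavity of $f$ and Eqs. (2) and (S8) give

$$
(1-\tau)\frac{d_\nu}{t^A_\nu}\le f(t^A_\nu)-f(t_\nu)\le\big((G-I)(t^A-t)\big)_\nu+2\zeta.
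$$

Multiply by $d_\nu$, sum, and apply (S4) to $t^A$ and $t$ separately. This gives $\|d\|_{t^A}\le C(\delta+\zeta)\sqrt k$, so $|d|_1=o(k)$. The mass of $t^A$ is then at most $\beta+o(k)<2k$, and the constraint is inactive.

(b) A chord slope of $y\mapsto\min\{\tau,e^y\}$ lies between zero and the larger of the two endpoint values. Let $d$ be $t^A-t^{A\cup\{\mu\}}$ with its $\mu$-th entry set to zero. Then $d$ satisfies the hypothesis of (S6) with $r_\nu=t^A_\mu G_{\nu\mu}$ and a light $p\le\tau$ that vanishes on $A\cup\{\mu\}$. By (S5), the right side of (S6) is $O(\delta)$.

(c) By (b), $|v^A-v^{\{\mu\}}|\le Cn$. This vector is independent of $\xi_\mu$, so (G2) applies.

(d) Apply (S6) as in (b), with $r_\nu$ equal to the change in $\lambda'$. ∎

From now on we use the mesh point closest to $(\beta,\lambda)$, unless stated otherwise. Define

$$
\ell_\mu=\lambda'+\beta'a_\mu+\langle\xi_\mu,v^{\{\mu\}}\rangle,\qquad S=\{\mu:\ell_\mu\ge-1-c\}.
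$$

### B. Size of the cavity logits

**Lemma 5.** *In Case 1, write $b=\beta/K$. Then*

$$
|t-b\mathbf 1|+|v^\emptyset-bg|=o(b\sqrt K),\qquad \lambda=f(b)+o(1),
$$

$$
\ell_\mu=f(b)+bL\,(z_\mu+o(1))+o(1). \tag{S9}
$$

*In Cases 2 and 3, $\ell_\mu=\lambda+\beta a_\mu+O(\eta)$ and*

$$
\ell_\mu\le\big[(1-\theta_0)^2-(1-\theta)^2-2\theta(1-z_\mu)+o(1)\big]\log K. \tag{S10}
$$

*If $c$ is small enough, then $|S|\le n$ in all cases.*

*Proof. Case 1.* Suppose that $0<p_\nu\le1+o(1)$, that $0<b'\le(1+2c)b_0$, and that $d=p-b'\mathbf 1$ satisfies

$$
\sum_\nu d_\nu\big(f(p_\nu)-f(b')\big)\le d^\top(G-I)p. \tag{S11}
$$

By concavity, the chord slope of $f$ between $b'$ and $p_\nu$ is at least its chord slope between $b'$ and $1+o(1)$. The latter is at least $\log(e/b_0)/C$. Hence (G1) and (S1) give $|d|=o(|p|)$, and therefore $|d|=o(b'\sqrt K)$.

Inequality (S11) holds with equality for $p=t$ and $b'=b$, by Eq. (2) and $\sum_\nu d_\nu=0$. Thus $|t-b\mathbf 1|=o(b\sqrt K)$. By Markov's inequality, some index has both $t_\nu=(1+o(1))b$ and

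$$
|((G-I)t)_\nu|\le Cb\sqrt{K/N}=o(1).
$$

Equation (2) at that index gives $\lambda=f(b)+o(1)$.

Now define $b'<1$ by $f(b')=\lambda'$. It depends only on the mesh point and equals $(1+o(1))b$. Inequality (S11) holds for $p=t^\emptyset$ by (S8), because $d_\nu>0$ wherever the cap is active. This gives the estimate on $v^\emptyset$.

By Lemma 4(b), the vector $v^{\{\mu\}}-b'(g-\xi_\mu)$ has length $o(b\sqrt K)+O(1)$. It is independent of $\xi_\mu$. The polynomial version of (G2), which also gives $|z_\mu|\le C$, now yields (S9).

Since $f(b)\le f(b_0)+c=-1-b_0L+c$, each $\mu\in S$ has

$$
z_\mu\ge\frac{1-2c/(b_0L)}{1+c}-o(1).
$$

For small $c$, Eq. (S2) gives $|S|\le n$.

*Cases 2 and 3.* By (S5), $|v^{\{\mu\}}|\le C\sqrt k$. Since $k=O(\sqrt{N\log N})$, (G2) gives $\langle\xi_\mu,v^{\{\mu\}}\rangle=O(\eta)$.

In the present range $h\le5$. There are $K^{1-\theta^2+o(1)}$ indices with $z_\nu\ge\theta$ that obey (S7). Summing their weights gives $\beta\ge e^\lambda K^{1+\theta^2+o(1)}$. Together with $\beta\le K^{(1-\theta_0)^2+o(1)}$, this proves (S10).

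If $\mu\in S$, then (S10) forces $\theta\ge\theta_0-o(1)$ and $1-z_\mu\le c+o(1)$. Thus $|S|\le K^{2c+o(1)}\le n$ for small $c$. ∎

### C. Restoring the extreme patterns

Define $R_A=(I-M(t^A))^{-1}$ and $s_A=\operatorname{tr}\Sigma R_A$, and put $s=s_S$. By (S5), $\|R_A\|\le C$. The resolvent identity shows that, for any two cavity systems,

$$
s_A=1+O(k/N)=1+o(1),\qquad |s_A-s_{A'}|\le C|t^A-t^{A'}|_1/N. \tag{S12}
$$

**Lemma 6.** *We have $|v-v^S|\le Cn$, and*

$$
\log t_\mu-st_\mu=\ell_\mu+O(\eta)\quad(\mu\in S),\qquad t_\nu=(1+O(\eta))\,t^S_\nu\quad(\nu\notin S). \tag{S13}
$$

*For every index, $f(t_\nu)=\ell_\nu+o(1)$.*

*Proof.* For $\nu\notin S$, Lemma 4 shows that the exponent in (S8) for $A=S$ equals $\ell_\nu+t^S_\nu+o(1)$. An active cap would imply $f(\tau)\le-1-c+o(1)$, which is false. So no cap is active, and $f(t^S_\nu)=\ell_\nu+o(1)$.

Put $u=R_S\sum_{\mu\in S}t_\mu\xi_\mu$ and $y=\Xi u$. Then $|u|\le Cn$. For a fixed set $A$ containing $\mu$ and any $\nu\ne\mu$, both $R_A$ and $R_A\xi_\nu$ are independent of $\xi_\mu$. Hence (G2) gives

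$$
y_\nu=st_\nu1_{\nu\in S}+O(n^2/\sqrt N).
$$

Define $\tilde t_\nu=t^S_\nu(1+y_\nu)$ off $S$, and $\tilde t=t$ on $S$. The definition of $u$ gives $\Xi^\top\tilde t=v^S+u$ exactly. For $d=t-\tilde t$ and $\nu\notin S$, it follows that

$$
\log t_\nu-\log\tilde t_\nu=(Gd)_\nu+O(n^4/N).
$$

Apply (S6) with $p=0$ on $S$, and with $p_\nu$ the logarithmic mean of $t_\nu$ and $\tilde t_\nu$ elsewhere. This mean is at most the arithmetic mean, so $p$ is light and $|p|_\infty\le(1+\tau)/2+o(1)$. We obtain

$$
|v-v^S-u|\le Cn^4/\sqrt N.
$$

Substitute this into Eq. (2) and use Lemma 4(c) to get (S13). The last claim follows from $s=1+o(1)$ and the first paragraph. ∎

### D. Proof of Theorem 1

Suppose $1/2\le\beta\le(1-\epsilon)\beta_0$. Lemma 5 and (S2) show that $\max_\mu\ell_\mu\le-1-\epsilon'$ for some fixed $\epsilon'>0$. In Case 1 this uses $f(b_0)+b_0L=-1$ and the lower bound on $b_0L$.

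By Lemmas 2 and 6, every diffuse state then has $|t|_\infty\le1-\epsilon''$ for some fixed $\epsilon''>0$. By (S5) it is stable. The dual functional is strictly concave on the convex set

$$
\Big\{t:\ 0\le t_\nu\le1-\epsilon'',\ \sum_\nu t_\nu=\beta\Big\},
$$

so there is at most one such state.

Any limit point of the prototype branch in this range is diffuse, hence stable. The implicit function theorem continues the branch through it. This proves (i) and $\beta_*>(1-\epsilon)\beta_0$.

In Case 1 with $(1+\epsilon)\beta_0\le\beta\le(1+c)\beta_0$, Eq. (S9) gives $\max_\mu\ell_\mu\ge-1+\epsilon'$ at any diffuse state. This contradicts Lemma 6, since $f\le-1$. Cases 2 and 3 are covered by Lemma 3. With Lemma 2, this proves (ii) and $\beta_*\le(1+\epsilon)\beta_0$. Since $\epsilon$ is arbitrary, $\beta_*/\beta_0\to1$ in probability. ∎

## IV. The fold

From now on $\beta=\beta_*=(1+o(1))\beta_0$, and $t$ is a limit point of the prototype branch. It is diffuse. Its Hessian is singular, since otherwise the branch would continue.

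### A. Only one pattern is critical

**Lemma 7.** *At most one $\mu\in S$ has $\ell_\mu\ge-1-\log s-\zeta$. In Cases 2 and 3, such an index has the largest bias.*

*Proof.* Equation (S13) gives $\ell_\mu\le-1-\log s+O(\eta)$ for all $\mu\in S$. So any index in question has a cavity logit within $2\zeta$ of the maximum.

In Cases 2 and 3, Lemma 5 and (G3) show that the index with the largest bias leads every other cavity logit by at least $1/(C\log N)$. This proves the lemma in those cases.

In Case 1 the cavity systems do not depend on $\beta'$. Fix a submesh of $[-\log N,\log N]$ with spacing between $\zeta/2$ and $\zeta$. Suppose that two indices $\mu,\nu$ satisfy the inequality, and put $A=\{\mu,\nu\}$. At a submesh point $\lambda''$ within $\zeta$ of $\lambda$, define

$$
J=-1-\log s_A-\lambda'',\qquad \omega^2=(v^A)^\top\Sigma v^A.
$$

Lemma 4, (G2) and (S12) give

$$
|\langle\xi_\mu,v^A\rangle-J|\le Cn\zeta,\qquad |\langle\xi_\nu,v^A\rangle-J|\le Cn\zeta. \tag{S14}
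$$

Lemmas 4 and 5 give

$$
J=(1+o(1))\,b_0L,\qquad \omega=(1+o(1))\,\frac{b_0L}{\sqrt{2\log K}}. \tag{S15}
$$

Now fix $A$ and $\lambda''$, and condition on the patterns outside $A$. This determines $v^A$, $J$ and $\omega$. The two inner products in (S14) are then independent $\mathcal N(0,\omega^2)$ variables. If (S15) holds, the conditional probability of (S14) is at most $(n\zeta K^{-1+o(1)})^2$.

There are at most $K^2$ pairs and $C\log N/\zeta$ submesh points. The total probability is therefore at most $n^2\zeta N^{o(1)}=o(1)$. ∎

### B. Proof of Theorem 2

*The null vector.* Put

$$
B=\mathcal H+\sum_{\mu\in S}t_\mu\xi_\mu\xi_\mu^\top,\qquad B_0=I-M(t^S)+\frac{v^S(v^S)^\top}{\beta'}.
$$

We have $|v|,|v^S|\le C\sqrt\beta$ and $\beta\ge\sqrt N$. Lemma 6 therefore gives $\|B-B_0\|=O(\eta)$, and both matrices have spectrum in $[1/C,C]$.

The matrix $B_0$ is built from the cavity system alone, and it differs from $R_S^{-1}$ by rank one. So $\operatorname{tr}\Sigma B_0^{-1}=s+O(1/N)$. For $\mu\in S$ and every $\nu$, (G2) and (S5) give

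$$
\xi_\nu^\top B_0^{-1}\xi_\mu=s1_{\nu=\mu}+O(\eta),\qquad B_0\xi_\mu=\xi_\mu+o(1). \tag{S16}
$$

The same estimates hold for $B$.

Let $u_0\ne0$ be a null vector of $\mathcal H$, and let $Y=\Xi u_0$. Then

$$
u_0=\sum_{\mu\in S}t_\mu Y_\mu B^{-1}\xi_\mu.
$$

Normalize so that $\max_{\mu\in S}|Y_\mu|=Y_*=1$, where $*$ denotes a maximizing index $\mu_*$. By (S16),

$$
Y_\nu=O(n\eta)\quad(\nu\notin S),\qquad (1-st_\mu)Y_\mu=O(n\eta)\quad(\mu\in S).
$$

Thus $st_*=1+O(n\eta)$. By (S13), $\ell_*=-1-\log s+O(\eta)$, so $*$ is the unique index of Lemma 7.

For the other $\mu\in S$, Lemma 7 and (S13) give $f(st_\mu)\le-1-\zeta+O(\eta)$. Also $\mathcal H\succeq0$ implies $t_\mu\xi_\mu^\top B^{-1}\xi_\mu\le1$, so $st_\mu\le1+O(\eta)$. Together these give

$$
st_\mu\le1-\sqrt\zeta\qquad(\mu\in S\setminus\{*\}). \tag{S17}
$$

Consequently $Y_\nu=O(n\eta/\sqrt\zeta)$ for every $\nu\ne*$. It follows that $t_*=1+o(1)$ and $u_0=\xi_*+o(1)$.

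On $S\setminus\{*\}$, the matrix with entries $\sqrt{t_\mu t_\nu}\,\xi_\mu^\top B^{-1}\xi_\nu$ has norm at most $1-\sqrt\zeta+O(n\eta)$. Hence $\mathcal H+t_*\xi_*\xi_*^\top\succeq\frac12\sqrt\zeta\,B$. By interlacing, the second smallest eigenvalue satisfies

$$
\lambda_2(\mathcal H)\ge\sqrt\zeta/C. \tag{S18}
$$

In particular the kernel is one-dimensional.

*The cubic coefficient.* The flow is $\dot v=\nabla W(v)-v$, where $W(v)=\beta\log\sum_\nu e^{\langle\xi_\nu,v\rangle+\beta a_\nu}$. Put $\bar Y=\langle v,u_0\rangle/\beta=o(1)$. Since $u_0$ is a null vector, $\sum_\nu t_\nu(Y_\nu-\bar Y)^2=|u_0|^2=1+o(1)$. All $Y_\nu$ with $\nu\neq *$ are $o(1)$, so

$$
D^3W[u_0,u_0,u_0]=\sum_\nu t_\nu(Y_\nu-\bar Y)^3=1+o(1). \tag{S19}
$$

*Transversality.* Let $F(x,\beta,\Xi)$ be the right side of Eq. (1), including the dependence of $a$ on $\Xi$. At a zero of $F$,

$$
\nabla_{\xi_\mu}\langle u,F\rangle=w_\mu\big(u+\beta\langle u,\xi_\mu-x\rangle q_\mu\big),
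$$

where $q_\mu$ equals $x$, $x-\xi_\mu$ and $x+m$ in Cases 1, 2 and 3, respectively.

In Cases 1 and 3 these gradients sum to $u$. In Case 2 they can all vanish for $u\ne0$ only if the patterns are collinear. Thus, outside a closed null set of pattern matrices, zero is a regular value of $F$.

By the parametric transversality theorem [17], zero is a regular value of $F(\cdot,\cdot,\Xi)$ for almost every $\Xi$. Since $D_xF=-\mathcal H$, this gives $\langle u_0,\partial_\beta F\rangle\ne0$ almost surely.

A simple zero eigenvalue, (S19) and transversality are the conditions for a nondegenerate fold [18]. The prototype branch accumulates at this fold, so it is its stable arm. All other eigenvalues of the linearized flow are negative. Hence, up to time translation, exactly one nonconstant orbit tends to the fold in backward time.

*The principal component.* The law of $P\Xi$ is invariant under rotations of $\mathbb R^K$ that fix $\mathbf 1$. Its top left singular vector is therefore uniform, up to sign, on the unit sphere of $\mathbf 1^\perp$, and has entries $O(\sqrt{\log K/K})$. By (G1), every centered pattern has overlap $O(\sqrt{\log K/\min(K,N)})$ with the first principal component. Since $|g|/K=o(1)$, the overlap of $u_0$ is $o(1)$.

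*The entropy.* In Case 1, Lemma 5 gives

$$
0\le\log K-H(w)\le\frac{|t-b\mathbf 1|^2}{Kb^2}=o(1).
$$

In Cases 2 and 3, Lemmas 5 and 6 give $t_\nu=e^{\lambda+\beta a_\nu+O(1)}$ for every $\nu$. By (S3), all but $o(1)$ of the weight lies on indices with $w_\nu=K^{-1+\theta_0^2+o(1)}$. The remaining indices contribute $o(\log K)$ to the entropy. Finally, $1-\theta_0^2=\sqrt{2/\gamma}-1/(2\gamma)$. ∎

## V. The orbit leaving the fold

We now prove Theorem 3. In Cases 2 and 3, Lemma 7 identifies $\mu_*$. In Case 1, Eq. (S9) and $\ell_*=-1+o(1)$ give $z_*=1+o(1)$. It remains to follow the orbit.

Keep $t,w,v$ for the values at the fold. Write the outgoing orbit as $v+u(T)$, where $u(T)\to0$ as $T\to-\infty$. With $y=\Xi u$,

$$
\dot u=\sum_\nu t_\nu\Big(\frac{e^{y_\nu}}Z-1\Big)\xi_\nu-u,\qquad Z=\sum_\nu w_\nu e^{y_\nu}. \tag{S20}
$$

### A. Control of the other patterns

For $\mu\in S$ put $\phi_\mu=t_\mu(e^{y_\mu}-1)$. Decompose $u=u^{\rm lin}+u^{\rm err}$, where

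$$
u^{\rm lin}(T)=\sum_{\mu\in S}\int_0^\infty\phi_\mu(T-T')\,e^{-B_0T'}\xi_\mu\,dT'.
$$

Let $T_1\le\infty$ be the first time at which $|u|=\log n$ or $|u^{\rm err}|=N^{-1/6}$. Before $T_1$ we have $|\phi_\mu|\le Cn$. By (G2),

$$
\int_0^\infty|\xi_\nu^\top e^{-B_0T}\xi_\mu|\,dT\le Cn/\sqrt N\qquad(\mu\in S,\ \nu\ne\mu).
$$

Hence $\langle\xi_\nu,u^{\rm lin}\rangle=O(n^3/\sqrt N)$ for $\nu\notin S$. Using (S5) for the error part, we get

$$
\Big(\sum_{\nu\notin S}t_\nu y_\nu^4\Big)^{1/2}\le C\sqrt k\,\frac{n^6}N+C|u^{\rm err}|^2\le CN^{-1/3}.
$$

By (S5), linearizing the exponentials outside $S$ therefore changes the vector field by $O(N^{-1/3})$. Also

$$
Z=1+\langle v,u\rangle/\beta+O(n^2/\beta).
$$

Substituting into (S20), and using $|v|\le C\sqrt\beta$, gives

$$
\dot u=-Bu+\sum_{\mu\in S}\phi_\mu\xi_\mu+O\big(N^{-1/3}+n^3\beta^{-1/2}\big)
=-B_0u+\sum_{\mu\in S}\phi_\mu\xi_\mu+O(\eta\log n).
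$$

Thus $\dot u^{\rm err}=-B_0u^{\rm err}+O(\eta\log n)$, and so $|u^{\rm err}|\le n\eta\ll N^{-1/6}$. The second stopping condition is never reached.

For $\mu\in S$, it follows that $y_\mu$ equals, up to $O(n\eta)$, the convolution of $\phi_\mu$ with the kernel $\xi_\mu^\top e^{-B_0T}\xi_\mu$. This kernel is nonnegative and has integral $s+O(\eta)$.

Take $\mu\in S\setminus\{*\}$ and let $U$ be the running maximum of $|y_\mu|$. As long as $U\le\sqrt\zeta/4$, Eq. (S17) gives

$$
U\le\big(1-\sqrt\zeta+O(\eta)\big)(U+U^2)+Cn\eta.
$$

This implies $U\le Cn\eta/\sqrt\zeta\ll\sqrt\zeta$. By continuity, the bound holds up to $T_1$. Since $n^2\eta/\sqrt\zeta\ll N^{-1/6}$, we conclude that up to $T_1$,

$$
y_\nu=O(N^{-1/6})\quad(\nu\ne*),\qquad \dot u=-B_0u+\phi_*\xi_*+O(N^{-1/6}). \tag{S21}
$$

### B. Escape along the critical pattern

Suppose $T_1=\infty$. The bounded gradient orbit then accumulates at a fixed point $v+u$ of lower energy, so $u\ne0$.

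At that point, (S21) gives $u=\phi_*B_0^{-1}\xi_*+O(N^{-1/6})$. Pair this with $\xi_*$ and use (S16) and $st_*=1+O(n\eta)$:

$$
e^{y_*}-1-y_*=O(N^{-1/6}).
$$

Hence $|u|=O(N^{-1/12})=o(\sqrt\zeta)$.

The third and fourth derivatives of $W$ are bounded on the unit ball around $v$. Indeed, the weights change there by a bounded factor and the patterns have bounded length, so these derivatives are at most $C\|M(t)\|$. The fixed-point equation therefore reads

$$
\mathcal Hu=\tfrac12D^3W[u,u,\cdot\,]+O(|u|^3).
$$

By (S18), the component of $u$ orthogonal to $u_0$ is $O(|u|^2/\sqrt\zeta)=o(|u|)$. Pairing the equation with $u_0$ and using (S19) gives $0=(\frac12+o(1))|u|^2$, a contradiction. So $T_1$ is finite and $|u(T_1)|=\log n$.

Let $\chi$ solve $\dot\chi=-\chi+\phi_*$ with $\chi(-\infty)=0$. Since $\phi_*\ge-2$, we have $\chi\ge-2$. By (S16) and (S21), the vector $u'=u-\chi\xi_*$ satisfies

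$$
\dot u'=-B_0u'+o(1+|\chi|).
$$

Thus $\sup|u'|=o(1+\sup|\chi|)$ on $(-\infty,T_1]$. Since $|u|\le\log n$ there, $\sup|u'|=o(\log n)$. The lower bound on $\chi$ fixes its sign at $T_1$, and we obtain

$$
y_*(T_1)=(1+o(1))\log n.
$$

### C. Capture by the memory

After $T_1$, consider the interval on which

$$
\tfrac12\log n\le y_*\le\log^2N,\qquad |u|\le2\log^2N,\qquad |y_\nu|\le1\quad(\nu\ne*).
$$

By (S5), $\sum_\nu w_\nu|y_\nu|\le C|u|/\sqrt\beta$. Therefore

$$
Z=1+w_*e^{y_*}+O(\beta^{-1/2}\log^2N).
$$

The quantity $\psi=t_*e^{y_*}/Z$ then satisfies $\psi\ge\sqrt n/C$ and $1-1/Z=\psi/\beta+O(\beta^{-1/2}\log^2N)$. Rewrite (S20) as

$$
\dot u=\psi\xi_*+\frac1Z\sum_{\nu\ne*}t_\nu(e^{y_\nu}-1)\xi_\nu-\Big(1-\frac1Z\Big)v-\frac{t_*}Z\xi_*-u.
$$

By (S5), all terms after the first are $O(\log^2N+\psi/\sqrt\beta)$. Hence

$$
\dot u=\psi\big(\xi_*+O(n^{-1/3})\big).
$$

It follows that

$$
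\dot y_*=(1+o(1))\psi,\qquad |\dot u|\le(1+o(1))\dot y_*,\qquad |\dot y_\nu|\le Cn^{-1/3}\dot y_*\quad(\nu\ne*).
$$

The interval therefore ends in finite time with $y_*=\log^2N$, while every other $y_\nu$ is still $o(1)$.

At that time the logit of $*$ exceeds the logit of each $\nu\ne*$ by

$$
\log(t_*/t_\nu)+y_*-y_\nu\ge\tfrac12\log^2N.
$$

Lemma 2(b), with $\Gamma=\frac12\log^2N$, shows that the orbit converges to the retrieval state of $\mu_*$. The same lemma shows that this state exists and is stable for every larger $\beta$. ∎
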